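# The VC-Dimension Needed for Approximation in Sobolev Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how small the VC-dimension of a hypothesis space can be when the space approximates a Sobolev ball in a Sobolev norm. In their analysis of adaptive sampling for physics-informed neural networks, Luo et al. showed that accuracy $\varepsilon$ in $W^{2,\infty}$ for targets in the unit ball of $W^{s,\infty}$ forces the second derivatives to have VC-dimension at least of order $\varepsilon^{-d/(s-2)}$. They left the $W^{2,p}$ case open. We consider arbitrary classes that approximate the unit ball of $W^{s,q}([0,1]^d)$ in $W^{m,p}$, where $d\ge2$, $m<s$ and $1\le p\le q\le\infty$. For derivatives of order $m$, the least VC-dimension has order $\varepsilon^{-d/(s-m)}$, which answers their question. For derivatives of order $k<m$, including the functions themselves, we find the exact exponent whenever $(s-k)q>d$. It lies strictly between $d/(s-k)$ and $d/(s-m)$, depends on $p$, and has two regimes. The bounds match up to constants, except for a logarithmic factor on the boundary between the regimes.

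## 1. Introduction

Neural network solvers for partial differential equations (PDEs) must approximate a solution together with its derivatives. Physics-informed neural networks (PINNs) [1], for example, minimize a residual that contains second derivatives. Their analysis balances two demands. The hypothesis space must be rich enough to approximate in a Sobolev norm, and simple enough to be learned from finitely many points.

Luo, Yang, Yuan, Xu and Hao [2] use the Vapnik–Chervonenkis (VC) dimension to express this balance in the theory of their RSmote sampling method. Their Proposition 1 concerns a class that approximates the unit ball of $W^{s,\infty}$ within $\varepsilon$ in $W^{2,\infty}$. It shows that the second derivatives of the class have VC-dimension at least $c\varepsilon^{-d/(s-2)}$. This exponent determines how their theory divides the samples between a rough region and a smooth one.

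The proposition has two restrictions. First, it uses the uniform norm, whereas the training loss is an integral. The extension to $W^{2,p}$ for general classes is posed as an open question in [2, Section 4.2]. Second, it concerns only the derivatives of highest order. We show that the first restriction can be removed and that the second cannot, and we find the bound that holds for lower derivatives.

Let $V_k(\varepsilon)$ be the least VC-dimension of the $k$-th derivatives of a class that approximates the unit ball of $W^{s,q}([0,1]^d)$ within $\varepsilon$ in $W^{m,p}$. Throughout, $d\ge2$, the orders $0\le k\le m<s$ are integers, and $1\le p\le q\le\infty$. Put

$$r=s-k,\qquad n=m-k,\qquad \theta=\frac1p-\frac1q,\qquad \nu=s-m+\frac dp,$$

and, for $k<m$,

$$\kappa_1=\frac dr+\frac{(d-1)n}{r(r-n+1/p)},\qquad \kappa_2=\frac{d(r-1+\theta)-n}{(r-1)(r-n)+r\theta}.\tag{1}$$

Our contributions are the following.

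- **Answer to the open question.** We prove that $V_m(\varepsilon)\asymp\varepsilon^{-d/(s-m)}$, with no invariance assumption on the class.
- **Exact exponent for lower derivatives.** This is the main result. If $k<m$ and $rq>d$, then $V_k(\varepsilon)\asymp\varepsilon^{-\max(\kappa_1,\kappa_2)}$, up to a logarithmic factor when $q\nu=r(d-1)$. In the setting of [2], the functions themselves therefore need VC-dimension of exact order
$$\varepsilon^{-\frac{d-1}{s-2}-\frac1s}.$$
- **Extremal classes.** Under the same conditions, the upper bounds are attained by finite sets of tanh networks of unrestricted width.

## 2. Preliminaries

### 2.1. Hypothesis spaces

Let $\Omega=[0,1]^d$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $d,s,m,k,p,q$, unless stated otherwise. All asymptotic statements concern sufficiently small $\varepsilon$. We write $\langle u\rangle_S$ for the mean of $u$ over $S$, and $\operatorname{osc}_Su=\sup_Su-\inf_Su$.

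**Definition 1.** Let $\operatorname{sgn}z=1[z>0]$. For a class $\mathcal G$ of real functions, $\operatorname{VCdim}(\mathcal G)$ is the largest number of points on which the functions $\operatorname{sgn}g$, $g\in\mathcal G$, realize every binary pattern.

**Definition 2.** A class $\mathcal H\subset W^{m,p}(\Omega)$ is *$\varepsilon$-accurate* if, for every $f$ with $\|f\|_{W^{s,q}}\le1$, some $h\in\mathcal H$ satisfies $\|f-h\|_{W^{m,p}}\le\varepsilon$. We set

$$\mathcal H_k=\{\partial^\alpha h:h\in\mathcal H,\ |\alpha|=k\},\qquad V_k(\varepsilon)=\min_{\mathcal H\ \varepsilon\text{-accurate}}\operatorname{VCdim}(\mathcal H_k).$$

Weak derivatives are identified with fixed Borel representatives. Our lower bounds hold for every choice of representatives.

### 2.2. Earlier lower bounds

In the uniform norm, lower bounds follow by shattering the centers of disjoint bumps [3, 4]. The same method, applied to difference quotients or derivatives, gives bounds in $W^{m,\infty}$ [2, 5, 6].

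For $L^p$ errors, Maiorov and Ratsaby [7] found the sharp order in terms of the pseudo-dimension. Achour et al. [8] gave general bounds in terms of the fat-shattering dimension. Neither quantity is bounded by the VC-dimension of Definition 1. The closest result is due to Siegel [9, Theorem 5], who proved the bound $\varepsilon^{-d/s}$ in $L^p$ for translation-invariant classes. Recent lower bounds for networks [10, 11, 12] also use the pseudo-dimension, the uniform norm, or Siegel's theorem.

For $k<m$, these methods give the lower bound $\varepsilon^{-d/(s-k)}$ when $p=\infty$ or the class is translation invariant. Splines give the upper bound $\varepsilon^{-d/(s-m)}$. We know of no earlier result that narrows this gap for general classes.

Several of our ingredients are borrowed. Lemma 1 extends Siegel's counting argument. Choosing a favorable level of a smooth function is the idea behind quantitative transversality [13, 14]. We also use the adaptive partitions of Birman and Solomyak [15], the counting of trees from [16], and the coding of successive differences from Kolmogorov and Tikhomirov [17].

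### 2.3. Standard tools

**Counting** [18]. A class of VC-dimension at most $V$ realizes at most $\sum_{i\le V}\binom ji$ patterns on $j$ points. For $j\ge V\ge1$, this sum is at most $(3j/V)^V$. For $V\le j/2$, it is at most $2^{jH(V/j)}$, where $H$ is the binary entropy. A linear space of dimension $V$ has VC-dimension at most $V$.

**Bramble–Hilbert lemma** [19]. Let $S$ be a box with sides comparable to $\rho$, and let $u\in W^{j,q}(S)$. There is a polynomial $P$ of degree less than $j$ such that

$$|u-P|_{W^{i,q}(S)}\lesssim\rho^{j-i}|u|_{W^{j,q}(S)},\qquad 0\le i\le j.$$

If $(j-i)q>d$, then also $|u-P|_{W^{i,\infty}(S)}\lesssim\rho^{j-i-d/q}|u|_{W^{j,q}(S)}$.

**Extension and density.** There is a bounded extension operator $W^{s,q}(\Omega)\to W^{s,q}(\mathbb R^d)$ [20]. Tanh networks with one hidden layer are dense in $C^m(\Omega)$ [21].

We also use the elementary inequality

$$\sup_T|u|\le\langle|u|\rangle_T+|T|\langle|u'|\rangle_T,\tag{2}$$

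valid for $u\in W^{1,1}(T)$ on an interval $T$. Suprema of Sobolev functions are essential suprema.

## 3. Zero-set-based approximation algorithm

In this section, $k<m$ and $rq>d$. In particular, $r\ge2$.

### 3.1. Zero-set phenomenon

We begin with a heuristic for $k=0$. The VC-dimension sees only signs, so an approximant needs to be simple only near its zero set. Elsewhere it can copy the target.

The function $L^s\sin(x_d/L)$ has a zero set of area about $1/L$. Covering this set takes about $\ell^{1-d}/L$ cubes of side $\ell$, of total volume $\ell/L$. For a general $W^{s,\infty}$ target with such a zero set, replacement by polynomials on these cubes costs $\ell^{s-m}(\ell/L)^{1/p}$ in $W^{m,p}$.

If $q<\infty$, the target can also concentrate its highest derivatives in layers of width $w$ around the zero set. This multiplies the cost by $(L/w)^{1/q}$. The layers must satisfy $L^{s-1}w\gtrsim\varepsilon$, since otherwise adding a constant of size $\varepsilon$ moves the zero set out of them.

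For general $k$ and small $\sigma>0$, this suggests scales $\ell\le w\le L\le1$ with

$$L^{r-1}w=\sigma,\qquad \ell^{r-n}(\ell/L)^{1/p}(L/w)^{1/q}=\sigma.\tag{3}$$

Let $D=(r-1)(r-n)+r\theta$. Substitution verifies the following two solutions:

$$\begin{aligned}
&\text{(I)}&&L=w=\sigma^{1/r},&&\ell=L^{1+n/(r-n+1/p)},&&\ell^{1-d}/L=\sigma^{-\kappa_1};\\
&\text{(II)}&&L=\sigma^{(r-n-1+\theta)/D},&&\ell=w=\sigma^{(r-1+\theta)/D},&&\ell^{1-d}/L=\sigma^{-\kappa_2}.
\end{aligned}$$

In both cases, $w$ and $\ell/L$ are positive powers of $\sigma$. The proofs use only these algebraic facts.

### 3.2. Adaptive algorithm

Fix $f$ in the unit ball of $W^{s,q}(\Omega)$, and extend it so that $\|f\|_{W^{s,q}(\mathbb R^d)}\le C_E$. Since $rq>d$, we have $f\in C^k$. For a dyadic cube $Q\subset\Omega$, let $\rho_Q$ be its side, $x_Q$ its center, and $\lambda Q$ its closed concentric dilate. The construction has one parameter $\delta>0$.

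**Graded partition.** Call $Q$ *rough* if

$$\rho_Q^{\nu-d/q}|f|_{W^{s,q}(10Q)}>C_E\delta^\nu.\tag{4}$$

Since $\nu>d/q$, parents of rough cubes are rough, and sufficiently small cubes are not rough. Hence the maximal non-rough cubes form a finite partition $\mathcal W$ of $\Omega$.

If $Q,Q'\in\mathcal W$ and $2Q\cap2Q'\ne\emptyset$, their sides differ by a factor of at most $2$. Indeed, suppose that $\rho_{Q'}\le\rho_Q/4$. The parent $Q''$ of $Q'$ is rough, is smaller than $Q$, and satisfies $10Q''\subset10Q$. This would make $Q$ rough. It follows that $2Q'\subset10Q$ for such pairs, and that the cubes $2Q$ have bounded overlap.

Let $\psi(x)=\prod_i(1-x_i^2)_+^{m+1}$. On $\Omega$, define

$$\psi_Q(x)=\psi\Big(\frac{x-x_Q}{\rho_Q}\Big),\qquad \phi_Q=\frac{\psi_Q}{\sum_{Q'\in\mathcal W}\psi_{Q'}}.$$

The $\phi_Q$ form a $C^m$ partition of unity, with $|\partial^\alpha\phi_Q|\lesssim\rho_Q^{-|\alpha|}$ for $|\alpha|\le m$.

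For every dyadic $Q$, let $P_Q$ be the Bramble–Hilbert polynomial of $f$ on $2Q$, of degree less than $s$, and put

$$E_Q=\rho_Q^{r-d/q}|f|_{W^{s,q}(10Q)}.$$

For $Q\in\mathcal W$, let $R_Q=\phi_Q(f-P_Q)$. The Leibniz rule and Hölder's inequality give a constant $C_1$ such that

$$\|R_Q\|_{W^{m,p}}\lesssim\delta^\nu,\qquad \sum_{Q'\in\mathcal W}|\partial^\alpha R_{Q'}|\le C_1E_Q\ \text{ on }2Q\cap\Omega\quad(|\alpha|=k).\tag{5}$$

**Cube classification.** Draw independent levels $c_\alpha$, $|\alpha|=k$, uniformly from $[-\varepsilon,\varepsilon]$. Call a dyadic cube $Q$ *marked* if, for some $\alpha$, the level $c_\alpha$ lies in the interval

$$\Lambda_{Q,\alpha}=\partial^\alpha f(2Q)+[-C_1E_Q,C_1E_Q].$$

These intervals increase with $Q$, so parents of marked cubes are marked.

**Algorithm 1 (replacement near the zero set).**

1. Start with the cube $\Omega$.
2. While some current cube is both rough and marked, replace it by its $2^d$ children.
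3. Call the final cubes *leaves*, and let $N$ be their number.
4. Return
$$h=f-\sum_{Q\in\mathcal W\text{ marked}}R_Q-\sum_{|\alpha|=k}c_\alpha\frac{x^\alpha}{\alpha!}.$$

The marked leaves are exactly the marked cubes of $\mathcal W$. Every other leaf is a union of unmarked cubes of $\mathcal W$. Put $F=\sum_{Q\in\mathcal W}\phi_QP_Q$. This function does not depend on the levels.

**Property 1.** *We have $\|f-h\|_{W^{m,p}}\lesssim\varepsilon+\delta^\nu N^{1/p}$. For $|\alpha|=k$, the functions $\partial^\alpha h$ and $\partial^\alpha F-c_\alpha$ have the same signs and the same zeros. There is a partition of $\Omega$ into at most $4^dN$ dyadic cubes, on each of which $\operatorname{sgn}\partial^\alpha h$ is the sign of a polynomial of bounded degree.*

*Proof.* The error bound follows from (5) and bounded overlap.

Suppose that $x\in2Q$ for some unmarked $Q\in\mathcal W$. Then $|\partial^\alpha f(x)-c_\alpha|>C_1E_Q$. By (5), both functions are nonzero at $x$ and have the sign of $\partial^\alpha f(x)-c_\alpha$. At every other point, the two functions are equal.

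On an unmarked leaf, $\partial^\alpha f-c_\alpha$ has no zero, so the common sign is constant. Divide each marked leaf into $4^d$ equal cubes. On each of these, every $\psi_{Q'}$ is a polynomial. Thus $\partial^\alpha F-c_\alpha$ is a rational function there, of bounded degree and with positive denominator. ∎

## 4. Theoretical analysis

### 4.1. Derivatives of the highest order

The following lemma replaces exact shattering by shattering on average. It lets the test points depend on the approximant, provided that this dependence has a short description.

**Lemma 1.** *Let $N\ge10$, and let $\mathcal A$ be a set with at most $2^{N/10}$ elements. For each $\omega\in\mathcal A$, let $X_1^\omega,\dots,X_N^\omega$ be random points. Suppose that, for every $\beta\in\{-1,1\}^N$, there are $g_\beta\in\mathcal G$ and $\omega_\beta\in\mathcal A$ with*

$$\sum_{i=1}^N\mathbb P\big(\beta_i\,g_\beta(X_i^{\omega_\beta})\le0\big)\le\frac N{20}.$$

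*Then $\operatorname{VCdim}(\mathcal G)\ge N/20$.*

*Proof.* Realize all the points on one probability space. By Markov's inequality, each $\beta$ has at most $N/10$ wrong signs with probability at least $1/2$. Fix an outcome for which this holds for at least $2^{N-1}$ vectors $\beta$.

Each such vector is determined by $\omega_\beta$, the pattern of $g_\beta$ on the corresponding points, and the set of positions where that pattern differs from $\operatorname{sgn}\beta$. If the VC-dimension were less than $N/20$, we would obtain

$$2^{N-1}\le2^{N(1/10+H(1/20)+H(1/10))}\le2^{0.86N}.$$

This is false for $N\ge10$. ∎

The open question needs only the case $|\mathcal A|=1$.

**Proposition 1.** *Let $U\subset(0,1)^d$ be open and nonempty. Let $\mathcal L\ne0$ be a differential operator with constant real coefficients, homogeneous of order $m$. Suppose that, for every $f\in C_c^\infty(U)$ with $\|f\|_{W^{s,\infty}}\le1$, some $h\in\mathcal H$ satisfies $\|\mathcal L(h-f)\|_{L^p(U)}\le\varepsilon$. Then*

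$$\operatorname{VCdim}(\mathcal L\mathcal H)\gtrsim\varepsilon^{-d/(s-m)},$$

*where the constant also depends on $U$ and $\mathcal L$.*

*Proof.* It suffices to treat $p=1$. By cutting off a monomial, choose $\varphi\in C_c^\infty((-\frac12,\frac12)^d)$ with $\mathcal L\varphi=1$ on $[-\frac14,\frac14]^d$. Place $N\asymp\rho^{-d}$ disjoint cubes of side $\rho$ in $U$, with centers $x_i$. For a small constant $a>0$, all the functions

$$f_\beta=a\rho^s\sum_i\beta_i\,\varphi\big((x-x_i)/\rho\big)$$

have norm at most $1$ in $W^{s,\infty}$. Let $h_\beta$ be their approximants.

Let $X_i$ be uniform on the cube with center $x_i$ and side $\rho/2$. A wrong sign of $\mathcal Lh_\beta$ at $X_i$ requires an error of at least $a\rho^{s-m}$ there. The expected number of wrong signs is therefore at most $CN\varepsilon\rho^{m-s}$. Take $\rho^{s-m}=20C\varepsilon$ and apply Lemma 1. ∎

### 4.2. Lower bound for the other derivatives

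When $k<m$, the bumps that we need are much smaller than $\varepsilon$. The approximation error can then hide them at any fixed family of test points. We instead describe the zero set produced by the error, using few bits, and read the bumps along that set.

**Proposition 2.** *If $k<m$ and $rq>d$, then $V_k(\varepsilon)\gtrsim\varepsilon^{-\max(\kappa_1,\kappa_2)}$.*

*Proof.* A dilation changes only constants, so we work on $[0,8]^d$. Take either triple (I) or (II) with $\sigma=A\varepsilon$, and put $J=\lceil\log(1/\sigma)\rceil$. An integer $K\ge1$, and then the constant $A\ge1$, will be fixed in Step 4. The constants in Steps 1–3 do not depend on them.

**Step 1: The targets.** Place $\lfloor1/L\rfloor^d$ disjoint cells of side $8L$ in the domain. In each cell, use centered coordinates $(y,t)\in\mathbb R^{d-1}\times\mathbb R$.

For small $\sigma$ we have $J\ell\le L$. Hence we can fill a fixed fraction of $[-2L,2L]^{d-1}$ with disjoint boxes $Y$, each a row of $J$ cubes of side $\ell$. Call $Z=Y\times[-2L,2L]$ a *column*. Over all cells, the columns have total volume $\asymp1$, and their number is $M\asymp\ell^{1-d}/(JL)$.

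Divide each $Y$ into $JK^{d-1}$ cubes of side $\ell/K$. Index all these small cubes by $i=1,\dots,N$, where

$$N=MJK^{d-1}\gtrsim\ell^{1-d}/L.$$

Let $y_i$ be the center of the $i$-th cube. Its *core* is the concentric cube of half its side.

Fix smooth functions with the following properties:

- $\Psi\in C_c^\infty((-4,4)^d)$, with $\partial_1^k\Psi(y,t)=t$ on $[-2,2]^d$;
- $\varphi\in C_c^\infty((-\frac12,\frac12)^{d-1})$, with $\partial_1^k\varphi=1$ on $[-\frac14,\frac14]^{d-1}$;
- $\chi\in C_c^\infty(-4,4)$, with $\chi=1$ on $[-2,2]$.

In each cell, summing over the indices of that cell, define

$$f_\beta=aL^s\Psi\Big(\frac yL,\frac tL\Big)+a\Big(\frac Lw\Big)^{1/q}\Big(\frac\ell K\Big)^s\sum_i\beta_i\,\varphi\Big(\frac{y-y_i}{\ell/K}\Big)\chi\Big(\frac tw\Big).$$

The derivatives of order at most $s$ of the first term are $O(a)$. Those of the second are $O(a(L/w)^{1/q})$, and are supported on a set of total volume $O(w/L)$. Thus $\|f_\beta\|_{W^{s,q}}\le1$ for a small constant $a>0$.

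If $y$ lies in the $i$-th core and $|t|\le2w$, then

$$\partial_1^kf_\beta(y,t)=Gt+\beta_ib,\qquad G=aL^{r-1},\quad b=a(L/w)^{1/q}(\ell/K)^r.\tag{6}$$

Put $\eta=\varepsilon\ell^n(L/\ell)^{1/p}$. The relations (3) give

$$Gw=aA\varepsilon,\qquad b=aAK^{-r}\eta,\qquad \frac{J(\eta+\ell\varepsilon)}{G\ell}\lesssim J\big((\ell/L)^{r-1-1/q}+w\big)=o(1)\tag{7}$$

as $\sigma\to0$. Here $r-1-1/q>0$, because $r\ge2$ and $rq>2$.

**Step 2: Locating the zero set.** Let $\mathcal H$ be $\varepsilon$-accurate, and let $h_\beta\in\mathcal H$ approximate $f_\beta$. The function $e=\partial_1^k(h_\beta-f_\beta)$ satisfies $\|e\|_{W^{n,p}}\le\varepsilon$. Call a column *good* if

$$\|e\|_{W^{n,p}(Z)}\le C_0\varepsilon|Z|^{1/p}.$$

For a large constant $C_0$, at most $M/100$ columns are not good.

Fix a good column, and let $\bar e(t)$ be the continuous representative of $\langle e(\cdot,t)\rangle_Y$. By (2), $|\bar e|\le5C_0\varepsilon$. This is less than $Gw$ if $A>5C_0/a$. Hence there is $t_*\in[-w,w]$ with

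$$Gt_*+\bar e(t_*)=0.$$

Let $T$ be the closed interval of length $\ell$ centered at a point of $(\ell/2)\mathbb Z$ nearest to $t_*$. Then $T\subset[-2w,2w]$, and $t_*$ is at distance at least $\ell/4$ from its endpoints. On the box $B=Y\times T$, we have

$$\ell^n\langle|\nabla^ne|\rangle_B\lesssim\eta,\qquad \ell\langle|\nabla e|\rangle_B\lesssim\eta+\ell\varepsilon.\tag{8}$$

The first estimate is Hölder's inequality, since $|B|/|Z|=\ell/(4L)$. For $n=1$, it implies the second. For $n\ge2$, the second follows by applying (2) to $\nabla e$ on the vertical segments of $Z$ and averaging over $Y$.

The diameter of $B$ is $O(J\ell)$. The $L^1$ Poincaré inequality, (2) and (8) therefore give

$$\big\langle\sup_T|e-\langle e\rangle_B|\big\rangle_Y\lesssim J(\eta+\ell\varepsilon).$$

The left side also bounds $|\bar e(t_*)-\langle e\rangle_B|$. Consequently,

$$\big\langle\sup_T|e-\bar e(t_*)|\big\rangle_Y\lesssim J(\eta+\ell\varepsilon).\tag{9}$$

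**Step 3: Coding the error.** The box $B$ is a row of cubes $S_1,\dots,S_J$ of side $\ell$. Put $\xi_j=\ell^n\langle|\nabla^ne|\rangle_{S_j}$. By (8), $\sum_j\xi_j\lesssim J\eta$. Choose polynomials $P_j$ of degree less than $n$ with

$$\big\langle|e-P_j|+\ell|\nabla(e-P_j)|\big\rangle_{S_j}\lesssim\xi_j.$$

Write $P_j$ in the local coordinates $(x-x_{S_j})/\ell$, and round its coefficients to multiples of $\eta$. Denote the result by $\widetilde P_j$, and let $\widetilde P=\widetilde P_j$ on $S_j$. By (2),

$$\big\langle\sup_T|e-\widetilde P|\big\rangle_Y\le C_2\eta.\tag{10}$$

We claim that $(T,\widetilde P)$ belongs to a list of at most $2^{C_3J}$ pairs that does not depend on $e$. There are $O(1/\ell)$ choices of $T$. The coefficients of $\widetilde P_1$ are

$$O\big(\langle|e|\rangle_{S_1}+\xi_1+\eta\big)=O(J\ell^{-n-1}\eta).$$

Since $\ell$ is a fixed power of $\sigma$, there are $2^{O(J)}$ choices of $T$ and $\widetilde P_1$ together.

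Next, compare $P_j$ and $P_{j+1}$ with the Bramble–Hilbert polynomial of $e$ on $S_j\cup S_{j+1}$. By equivalence of norms on polynomials, the coefficients of $\widetilde P_{j+1}-\widetilde P_j$ in the coordinates of $S_{j+1}$ are $O(\xi_j+\xi_{j+1}+\eta)$. They are multiples of $\eta$, because consecutive coordinate systems differ by an integer translation. After division by $\eta$, all these differences form an integer vector with $O(J)$ entries whose absolute values sum to $O(J)$. There are $2^{O(J)}$ such vectors, which proves the claim.

By (7), (9), (10) and Markov's inequality,

$$\sup_T|\widetilde P(y,\cdot)-\bar e(t_*)|<G\ell/4$$

for all $y$ outside a fraction $o(1)$ of $Y$. For these $y$, the function

$$t\mapsto Gt+\widetilde P(y,t)=G(t-t_*)+\widetilde P(y,t)-\bar e(t_*)$$

has opposite signs at the endpoints of $T$. It therefore has a zero in $T$.

**Step 4: Reading the bumps.** Let $\mathcal A$ be the set of all ways to assign to each column one pair from its list. Fix $K$ with $K^{d-1}\ge10C_3$. Then $|\mathcal A|\le2^{C_3JM}\le2^{N/10}$.

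Given $\omega\in\mathcal A$ and $i$, take the pair assigned to the column containing the $i$-th core. Draw $y$ uniformly from this core. Then draw $t$ uniformly from

$$U(y)=\{t\in T:|Gt+\widetilde P(y,t)|<\eta\},$$

or from $T$ if $U(y)$ is empty. A nonempty $U(y)$ has positive measure, so the point $X_i^\omega=(y,t)$ has an absolutely continuous law.

Let $\omega_\beta$ consist of the pairs constructed above in the good columns, and of arbitrary pairs elsewhere. Consider a good column. By (6), almost surely, the event $\beta_i\partial_1^kh_\beta(X_i^{\omega_\beta})\le0$ requires

$$U(y)=\emptyset\qquad\text{or}\qquad\sup_T|e(y,\cdot)-\widetilde P(y,\cdot)|\ge b-\eta.$$

The cores fill a fraction $2^{1-d}$ of $Y$. By Step 3, the probability of a wrong sign, averaged over the indices in this column, is at most

$$2^{d-1}\Big(o(1)+\frac{C_2\eta}{b-\eta}\Big).$$

Since $b=aAK^{-r}\eta$, this is below $1/100$ when $A$ is large and $\sigma$ is small.

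Including the other columns, the expected number of wrong signs is at most $N/50$. Lemma 1 gives $\operatorname{VCdim}(\mathcal H_k)\ge N/20\gtrsim\ell^{1-d}/L$. The triples (I) and (II) yield the two exponents. ∎

### 4.3. Upper bound for the other derivatives

We now estimate the number of leaves in Algorithm 1. The key fact is that a smooth function cannot meet a level both often and steeply.

**Lemma 2.** *Let $r\ge2$, $u\in W^{r,1}(0,1)$, $c\in\mathbb R$, $G>0$ and $B\ge1$. Put $\lambda=\|u\|_{W^{r,1}}$. In a partition of $[0,1]$ into intervals of equal length $\rho$, at most $C_{r,B}(\lambda/G)^{1/(r-1)}$ intervals $I$ satisfy*

$$\operatorname{osc}_Iu\ge G\rho,\qquad \sup_I|u-c|\le B\operatorname{osc}_Iu.\tag{11}$$

*Proof.* Since $\|u'\|_\infty\lesssim\lambda$, we may assume $\lambda\gtrsim G$. Put $j=\lceil(8\lambda/G)^{1/(r-1)}\rceil$. Cut $[0,1]$ into at most $2j$ intervals $S$ with $|S|\le1/j$ and $\int_S|u^{(r)}|\le\lambda/j$. It suffices to show that each $S$ meets $O(1)$ intervals satisfying (11).

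On $S$, Taylor's formula gives a polynomial $\pi$ of degree at most $r-2$ with

$$|u'-\pi|\le\lambda j^{1-r}\le G/8.$$

Let $\Gamma$ be large in terms of $r$ and $B$. Discard the $O(1)$ intervals within distance $\Gamma\rho$ of an endpoint of $S$ or, if $\pi\ne0$, of a complex root of $\pi$.

Let $I\subset S$ be a remaining interval satisfying (11), and put $g=\operatorname{osc}_Iu/\rho\ge G$. At some point of $I$ we have $|u'|\ge g$, and hence $|\pi|\ge7g/8$. Let $I'\subset S$ be the closed $4B\rho$-neighborhood of $I$. Factoring $\pi$ shows that $|\pi|$ varies by a factor of at most $2$ on $I'$. Thus $|\pi|>G/8$ and $|u'|\ge g/4$ on $I'$. Since $|u-c|\le Bg\rho$ on $I$, the equation $u=c$ has a solution in $I'$.

The set $\{x\in S:|\pi(x)|>G/8\}$ has at most $2r$ components, and $u$ is strictly monotone on each. It therefore contains at most $2r$ solutions. Each solution accounts for $O(B)$ intervals. ∎

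**Lemma 3.** *In the setting of Section 3.2, fix $|\alpha|=k$, $c\in\mathbb R$ and $G>0$. The number of dyadic cubes of side $\rho$ with $c\in\Lambda_{Q,\alpha}$ and $|\Lambda_{Q,\alpha}|>G\rho$ is $O(\rho^{1-d}G^{-1/(r-1)})$.*

*Proof.* Write $u=\partial^\alpha f$ and $\Lambda_Q=\Lambda_{Q,\alpha}$. Let $\gamma>0$ be a small constant.

Hölder's inequality gives $\sum_{\rho_Q=\rho}E_Q\lesssim\rho^{r-d}$. Among the cubes to be counted, the number with $E_Q\ge\gamma|\Lambda_Q|$ is therefore at most a constant times

$$\rho^{-d}\min\{1,\rho^{r-1}/G\}\le\rho^{1-d}G^{-1/(r-1)}.$$

Consider one of the other cubes. The polynomial $P=\partial^\alpha P_Q$ satisfies $|u-P|\lesssim\gamma|\Lambda_Q|$ on $2Q$. For small $\gamma$, it follows that $\operatorname{osc}_QP\asymp\operatorname{osc}_{2Q}P\asymp|\Lambda_Q|$.

Join a minimum and a maximum of $P$ in $Q$ by $d$ segments parallel to the axes. On one of them, $P$ has oscillation $\gtrsim|\Lambda_Q|$. Since $|\nabla P|\lesssim|\Lambda_Q|/\rho$ on $Q$, the same holds on a fixed fraction of the parallel chords $I$ of $Q$. Decreasing $\gamma$ if necessary, we obtain $\operatorname{osc}_Iu\gtrsim|\Lambda_Q|$ on these chords. Also, $|u-c|\le|\Lambda_Q|$ on $Q$. Hence these chords satisfy (11) with a constant $B$ and a constant multiple of $G$.

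Apply Lemma 2 on almost every line in each coordinate direction, and integrate over the lines. Each cube contributes $\gtrsim\rho^{d-1}$. By Fubini's theorem and Jensen's inequality, the total is

$$\lesssim\big(\|u\|_{W^{r,1}(\Omega)}/G\big)^{1/(r-1)}\lesssim G^{-1/(r-1)}.\qquad∎$$

**Proposition 3.** *Let $k<m$ and $rq>d$. There is a finite $\varepsilon$-accurate set $\mathcal H$ of tanh networks with one hidden layer such that*

$$\operatorname{VCdim}(\mathcal H_k)\lesssim\begin{cases}\varepsilon^{-\kappa_1},&q\nu>r(d-1),\\ \varepsilon^{-\kappa_1}(\log(1/\varepsilon))^{1+\kappa_1/p},&q\nu=r(d-1),\\ \varepsilon^{-\kappa_2},&q\nu<r(d-1).\end{cases}$$

*Proof.* **Step 1: Counting at one scale.** By (4), there are $O(\rho^{-d}v_\rho)$ rough cubes of side $\rho$, where

$$v_\rho=\min\{1,(\rho/\delta)^{q\nu}\}.$$

For $q=\infty$, this means $v_\rho=1$ if $\rho\ge\delta$ and $v_\rho=0$ otherwise.

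Let $N_\rho$ be the number of these cubes that are also marked. An interval $\Lambda_{Q,\alpha}$ of length at most $G\rho$ contains $c_\alpha$ with probability at most $G\rho/\varepsilon$. Lemma 3 controls the longer intervals. Thus

$$\mathbb EN_\rho\lesssim\rho^{1-d}\big(G^{-1/(r-1)}+v_\rho G/\varepsilon\big).$$

For $v_\rho>0$, take $G=(\varepsilon/v_\rho)^{(r-1)/r}$. Together with the bound on the number of rough cubes, this gives

$$\mathbb EN_\rho\lesssim\min\big\{\rho^{-d}v_\rho,\ \rho^{1-d}(v_\rho/\varepsilon)^{1/r}\big\}.\tag{12}$$

**Step 2: Summing over scales.** The number of leaves satisfies $N\le1+2^d\sum_\rho N_\rho$. With $\sigma=\varepsilon$, use triple (I) if $q\nu\ge r(d-1)$, and triple (II) otherwise. Set

$$N_*=\ell^{1-d}/L,\qquad \delta^\nu=\ell^\nu(L/w)^{1/q}.$$

By (3), $\delta^\nu N_*^{1/p}=\varepsilon$. Also $v_\ell=w/L$, so the second bound in (12) equals $N_*$ at $\rho=\ell$.

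Suppose that $q\nu>r(d-1)$. Then $\delta=\ell$. The second bound is proportional to $\rho^{1-d}$ above $\ell$. Below $\ell$, it is proportional to a positive power of $\rho$, or vanishes if $q=\infty$. Summing over dyadic $\rho$ gives $\mathbb EN\lesssim N_*$.

Suppose that $q\nu<r(d-1)$. Then $w=\ell$, and both bounds equal $N_*$ at $\rho=\ell$. For $\rho\ge\ell$, the second is at most $N_*(\rho/\ell)^{1-d+q\nu/r}$, with a negative exponent. For $\rho\le\ell$, the first equals $N_*(\rho/\ell)^{q\nu-d}$, with a positive exponent. Again, $\mathbb EN\lesssim N_*$.

In the case of equality, every scale contributes $O(N_*)$. By (4), only $O(\log(1/\varepsilon))$ scales contain rough cubes.

Put $\tau=\log(1/\varepsilon)$ in the case of equality, and $\tau=1$ otherwise. With probability at least $1/2$, we have $N\lesssim\tau N_*$. By Property 1, the error is then $O(\tau^{1/p}\varepsilon)$.

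**Step 3: Counting patterns.** On this event, Property 1 describes each $\operatorname{sgn}\partial^\alpha h$ by a dyadic partition with at most $M\asymp\tau N_*$ cubes. Such a partition is a tree with at most $2M$ nodes, so there are at most $4^M$ of them. For each partition, the piecewise polynomials form a linear space of dimension at most $CM$. On $j\ge CM$ points, all these outputs, for all targets together, realize at most

$$4^M\Big(\frac{3j}{CM}\Big)^{CM}\tag{13}$$

patterns.

**Step 4: Passing to networks.** By compactness, the unit ball of $W^{s,q}$ contains a finite $\varepsilon$-net $\{f_i\}$ for the $W^{m,p}$ norm. Run Algorithm 1 independently for each $f_i$, conditioned on the event of Step 2. The levels $c_{i,\alpha}$ have an absolutely continuous joint law.

The zeros of $\partial^\alpha h_i$ are the solutions of $\partial^\alpha F_i=c_{i,\alpha}$. The functions $\partial^\alpha F_i$ are Lipschitz and do not depend on the levels. A Lipschitz image of $\Omega$ in $\mathbb R^{d+1}$ has measure zero. Hence, almost surely, no $d+1$ of the functions $\partial^\alpha h_i$ have a common zero. Fix such an outcome. By compactness, there is $\gamma>0$ such that, at each point, at most $d$ of these functions have modulus at most $\gamma$.

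Each $h_i$ lies in $W^{m,p}\cap C^k$, and in $C^m$ if $p=\infty$. Dilation, mollification and the density of tanh networks give a network within $\varepsilon$ of $h_i$ in $W^{m,p}$ and within $\gamma$ in $C^k$. These networks form an $O(\tau^{1/p}\varepsilon)$-accurate class.

On any $j$ points, the replacement changes the patterns of at most $dj$ derivatives. A shattered set of size $j\ge CM$ therefore satisfies

$$2^j\le4^M\Big(\frac{3j}{CM}\Big)^{CM}+dj,$$

which forces $j\lesssim M$. Replacing $\varepsilon$ by a small multiple of $\tau^{-1/p}\varepsilon$ completes the proof. ∎

### 4.4. The least VC-dimension

**Theorem 1.** *Let $d\ge2$, let $0\le k\le m<s$ be integers, and let $1\le p\le q\le\infty$.*

*(a) We have $V_m(\varepsilon)\asymp\varepsilon^{-d/(s-m)}$.*

*(b) Suppose that $k<m$ and $(s-k)q>d$. With the exponents in (1),*

$$V_k(\varepsilon)\asymp\begin{cases}\varepsilon^{-\kappa_1},&q(s-m+d/p)>(s-k)(d-1),\\ \varepsilon^{-\kappa_2},&q(s-m+d/p)<(s-k)(d-1).\end{cases}$$

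*In the case of equality, $\varepsilon^{-\kappa_1}\lesssim V_k(\varepsilon)\lesssim\varepsilon^{-\kappa_1}(\log(1/\varepsilon))^{1+\kappa_1/p}$.*

*Proof.* Part (b) combines Propositions 2 and 3. The lower bound in (a) is Proposition 1 with $\mathcal L=\partial_1^m$, since $W^{s,\infty}$ embeds in $W^{s,q}$.

For the upper bound in (a), take the uniform dyadic partition of side $\rho\asymp\varepsilon^{1/(s-m)}$. The functions $\sum_Q\phi_QP_Q$, with arbitrary polynomials $P_Q$ of degree less than $s$, form an $O(\rho^{s-m})$-accurate class by the Bramble–Hilbert lemma. Their derivatives of order $m$ lie in a linear space of dimension $O(\rho^{-d})$. ∎

It follows directly from (1) that

$$\frac d{s-k}<\max(\kappa_1,\kappa_2)<\frac d{s-m}.$$

Thus both bounds recalled in Section 2.2 miss the true order by a power of $\varepsilon$.

## 5. Examples

### 5.1. Second-order norms in three dimensions

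Table 1 gives the exponents for $d=3$, $s=4$ and $m=2$. Its first row is the setting of [2]. The entry $7/6$ belongs to the second regime, so both regimes occur already for approximation of $H^4$ in $H^2$.

**Table 1.** The exponent $\kappa$ in $V_k(\varepsilon)\asymp\varepsilon^{-\kappa}$.

| Targets | Error norm | Functions ($k=0$) | First derivatives ($k=1$) | Second derivatives ($k=2$) |
|---|---|---|---|---|
| $W^{4,\infty}$ | $W^{2,\infty}$ | $5/4$ | $4/3$ | $3/2$ |
| $W^{4,\infty}$ | $H^2$ | $23/20$ | $19/15$ | $3/2$ |
| $H^4$ | $H^2$ | $7/6$ | $19/15$ | $3/2$ |

### 5.2. Poisson equation

The sampling theorem of [2] assumes that the interior residual loss is at most $\varepsilon^2$ on two regions $\Omega_i$, where the solution has smoothness $s_i$. It uses classes whose second derivatives have VC-dimension of order $\varepsilon^{-d/(s_i-2)}$.

Apply Proposition 1 with $\mathcal L=\Delta$, $p=2$ and $U$ the interior of $\Omega_i$. If a class $\mathcal F_i$ achieves this loss for all solutions in the unit ball of $W^{s_i,\infty}$, then

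$$\operatorname{VCdim}(\Delta\mathcal F_i)\gtrsim\varepsilon^{-d/(s_i-2)}.$$

The assumed exponents are therefore necessary for the Laplacians that enter the loss.

If only the interior loss is controlled, the Laplacians cannot be replaced here by the individual second derivatives. Let $S$ be a symmetric matrix of trace zero whose entries all have modulus at least $2$. The class

$$\big\{u+\tfrac12x^{\mathsf T}Sx:\ \|u\|_{W^{s,\infty}}\le1\big\}$$

has zero interior residual for every solution in the unit ball. However, all its second derivatives have constant sign, so their VC-dimension is at most $1$.

## 6. Conclusions

The lower bound of [2] extends to every $W^{2,p}$ norm and to arbitrary classes, and its order is optimal. It does not extend to derivatives of lower order. For those, the least VC-dimension is the cost of resolving a zero set that cannot be removed within the error budget. When $d\ge2$, $p\le q$ and $(s-k)q>d$, Theorem 1 gives the exact exponent of this cost.

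We have not decided whether a logarithm is necessary when $q\nu=r(d-1)$. The range $q<p$, and the range $(s-k)q\le d$ for $k<m$, are not treated. Finally, the extremal classes are selected finite sets of networks. Their small VC-dimension gives no upper bound on the width or the pseudo-dimension of a full architecture.
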